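# One Square Suffices: A Short Convergence Proof for Federated Learning with Heterogeneous Reduced Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices with few resources can take part in Federated Learning (FL) by training only a part of the global model. Zhou, Lan, Venkataramani and Ding showed that such training reaches a neighborhood of a stationary point whenever each parameter is trained by some client in every round. Their proof uses a partition of the parameters, three lemmas, and two further upper bounds that are balanced against each other. This paper gives a self-contained proof of about half a page. We write a whole round as one weighted gradient step and complete one square. The argument improves all four constants of the theorem, and its constant for the optimality gap is best possible. Changing one line gives a corrected form of the companion theorem for non-IID data.

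## 1 Introduction

In Federated Learning (FL), many clients fit one model while their data stay on their own devices [1]. These devices differ widely in memory and speed, and many cannot hold a large model. Algorithms such as HeteroFL [2], PruneFL [3] and FedRolex [4] therefore give each client a reduced model. Zhou et al. [5] proved a convergence theorem for arbitrary reductions of this kind, which may vary with the client and the round. Their bound decays as $O(1/\sqrt Q)$ over $Q$ rounds, up to an optimality gap determined by the model reduction noise and the minimum coverage index.

We consider two questions about this theorem: *how much of its proof is needed*, and *does the longer argument lose anything*? The proof in [5] estimates the linear and quadratic terms of the smoothness inequality separately, on each region of the parameter vector. The error caused by local training then appears twice, and the second estimate must be absorbed into the first.

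We show that this work can be avoided. The server's update is an average of gradients in which no weight exceeds $1/(T\Gamma)$, where $T$ is the number of local steps and $\Gamma$ is the coverage index. When the linear and quadratic terms are kept together, they form a square, so the error appears once and nothing needs to be absorbed. Pruning and local training also affect disjoint coordinates, so their squared errors simply add.

Our contribution is the resulting proof of Theorem 1 of [5], given in full in Appendix A.1. It uses no lemma from [5] and no convergence result from elsewhere. The other appendices treat non-IID data, the wording of the step size condition, and sharpness. The main proof does not depend on them.

## 2 Background

**Standard Federated Learning.** There are $N$ clients with cost functions $F_n:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\sum_n p_nF_n$, where $p_n\ge0$ and $\sum_np_n=1$. In a round of FedAvg [1], each client takes $T$ stochastic gradient steps from the global model, and the server averages the results. We use the standard fact [6, Lemma 1.2.3] that if $\nabla F$ is $L$-Lipschitz, then for all $x,y$,

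$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{1}$$

## 3 Related Work

**SGD and Federated Averaging.** Telescoping (1) is the usual route to stationarity bounds for nonconvex SGD [7]. Bounding the movement of a client through bounded gradients is standard for local SGD [8, 9]. Karimireddy et al. [10] treat a round as a single step, and separate martingale noise from a correlated mean at the cost of a factor of two. We use all of these ideas.

**Biased Gradients and Pruning.** Completing the square in (1) is a known device. It appears in Yu et al. [9] and in the descent lemma of Ajalloeian and Stich [11] for biased SGD, which is the closest precedent for our argument. In that lemma the bias is determined by the current iterate, whereas here it depends on the noise drawn during the round. Masked training is analyzed in [12, 13]. Shulgin and Richtárik [14] exhibit an irreducible error for subnetwork training on quadratics.

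**Convergence of Heterogeneous FL.** The formulation, the coverage index and the theorem are due to Zhou et al. [5], with an earlier version in [15]. Our estimates (10) and (11) are the counterparts of their lemmas. NeFL [16] adapts their analysis to nested models. Related bounds, under other hypotheses or for other algorithms, are given for RA-Fed [17], FIARSE [18], CA-HFP [19] and FedFIbOS [20]. We know of no earlier proof of this theorem that is simpler than the one in [5], so we compare with that proof in Section 5.

## 4 Methodology

### 4.1 Problem Formulation

Training starts from $\theta_1=\theta_0$. At the beginning of round $q$, client $n$ receives a mask $m_{q,n}\in\{0,1\}^d$, which may depend on everything that has happened so far. It then computes

$$\theta_{q,n,0}=\theta_q\odot m_{q,n},\qquad \theta_{q,n,t+1}=\theta_{q,n,t}-\gamma\, g_{q,n,t}\odot m_{q,n}\quad(0\le t<T). \tag{2}$$

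Here $\odot$ is the entrywise product, $\gamma>0$ is the step size, and $g_{q,n,t}=\nabla F_n(\theta_{q,n,t},\xi_{q,n,t})$ is a stochastic gradient on a fresh sample.

Let $\mathcal N_q^{(i)}=\{n:m_{q,n}^{(i)}=1\}$ be the set of clients that hold coordinate $i$. The server sets

$$\theta_{q+1}^{(i)}=\frac1{|\mathcal N_q^{(i)}|}\sum_{n\in\mathcal N_q^{(i)}}\theta_{q,n,T}^{(i)}. \tag{3}$$

### 4.2 Notations and Assumptions

Write $\varepsilon_{q,n,t}=g_{q,n,t}-\nabla F(\theta_{q,n,t})$ for the gradient error. Let $\mathcal F_{q,t}$ be the history just before the samples of step $t$ in round $q$ are drawn. It includes the masks of that round. The following are the assumptions of [5], required for all $q,n,t$.

**Assumption 1** (Smoothness). Each $\nabla F_n$ is $L$-Lipschitz, and hence so is $\nabla F$.

**Assumption 2** (Model Reduction Noise). $\|\theta_q-\theta_q\odot m_{q,n}\|^2\le\delta^2\|\theta_q\|^2$, where $\delta\in[0,1)$.

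**Assumption 3** (Bounded Gradient). $\mathbb E\|g_{q,n,t}\|^2\le G$.

**Assumption 4** (Gradient Noise for IID data). Given $\mathcal F_{q,t}$, the errors $\varepsilon_{q,1,t},\dots,\varepsilon_{q,N,t}$ are independent and have mean zero. Moreover, $\mathbb E\|\varepsilon_{q,n,t}\|^2\le\sigma^2$.

Independence and zero mean are spelled out in the appendix of [5]. As in that appendix, we take $F\ge0$. The initial model is deterministic or square integrable, so Assumptions 1 and 3 make all expectations below finite.

### 4.3 Convergence Analysis

The **minimum coverage index** is $\Gamma=\min_{q,i}|\mathcal N_q^{(i)}|$, written $\Gamma_{\min}$ or $\Gamma^*$ in [5]. For random masks, $\Gamma$ denotes a constant lower bound on this minimum. Put

$$R=\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\theta_q)\|^2,\qquad M=\frac1Q\sum_{q=1}^Q\mathbb E\|\theta_q\|^2 .$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\Gamma\ge1$. For every $0<\gamma\le1/(2LT)$,*

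$$R\le\frac{2\,\mathbb EF(\theta_0)}{\gamma TQ}+\frac{2L\gamma N\sigma^2}{\Gamma^2}+\frac{L^2N}{\Gamma}\left(\gamma^2T^2G+\delta^2M\right). \tag{4}$$

*In particular, if $\gamma=1/(T\sqrt Q)\le1/(6LT)$, then*

$$R\le\frac{G_0}{\sqrt Q}+\frac{V_0}{T\sqrt Q}+\frac{H_0}{Q}+\frac{I_0}{\Gamma}\,M, \tag{5}$$

*where $G_0=4\mathbb EF(\theta_0)$, $V_0=6LN\sigma^2/\Gamma^2$, $H_0=2L^2NG/\Gamma$ and $I_0=3L^2\delta^2N$. These constants may be replaced by $G_0/2$, $V_0/3$, $H_0/2$ and $I_0/3$.*

Inequality (5) is Theorem 1 of [5]. The statement there reads $\gamma\le1/(T\sqrt Q)$, but its proof substitutes equality, and (5) is false for arbitrarily small $\gamma$. Section 5 covers the other ways to read the condition.

For non-IID data, only the averaged errors $\bar\varepsilon_{q,t}^{(i)}=|\mathcal N_q^{(i)}|^{-1}\sum_{n\in\mathcal N_q^{(i)}}\varepsilon_{q,n,t}^{(i)}$ need to be controlled.

**Assumption 5** (Gradient Noise for non-IID data). $\mathbb E[\bar\varepsilon_{q,t}\mid\mathcal F_{q,t}]=0$ and $\mathbb E\|\bar\varepsilon_{q,t}\|^2\le K\sigma^2$.

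In [5] this condition is imposed with bound $\sigma^2$ on each of $K$ parameter regions, and the reference gradient $\nabla F(\theta_{q,n,t})$ carries a free client index. We read its expectations as conditional on the past. Averaging over the free index and summing over the regions then gives Assumption 5.

**Theorem 2.** *Let Assumptions 1–3 and 5 hold, and let $\Gamma\ge1$. For every $0<\gamma\le1/(2LT)$, inequality (4) holds with $K\sigma^2$ in place of $N\sigma^2/\Gamma^2$. In particular, if $\gamma=1/\sqrt{TQ}\le1/(2LT)$, then*

$$R\le\frac{2\,\mathbb EF(\theta_0)+2LK\sigma^2}{\sqrt{TQ}}+\frac{L^2NGT}{\Gamma Q}+\frac{L^2\delta^2N}{\Gamma}\,M. \tag{6}$$

The first and last terms of (6) improve those in Theorem 2 of [5]. The middle term is printed there as $V_0/\sqrt Q$, which does not involve $G$. That version is false (Appendix B.3). It may be a misprint, since the corresponding term in [15] does involve $G$.

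**Proof outline.** A round is a single step $\theta_{q+1}=\theta_q-\gamma T(h+e)$, where $h$ averages the true gradients at the local iterates and $e$ averages the errors. With $u=\nabla F(\theta_q)$, inequality (1) produces the expression $-2\langle u,h\rangle+\|h\|^2$. This equals $\|h-u\|^2-\|u\|^2$, and $\|u\|^2$ is the quantity we want to bound. The bound on the averaging weights then controls $\|h-u\|^2$ and $\|e\|^2$ in one line each. Appendix A gives the details.

## 5 Interpreting and Applying the Short Proof

**Discussion on what is removed.** The table lists the steps of the proof in [5] and what takes their place.

| Step in [5] | In Appendix A.1 |
|---|---|
| Partition into regions, carried through the estimates | One weight vector per client |
| Lemma 1, on the distance between local and global models | Read off from disjoint supports |
| Lemmas 2 and 3, on gradient mismatch and noise | One line each, used once |
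| Upper bound on the inner product by Young's inequality | Replaced by the identity in (9) |
| Upper bound on the squared step, by a three-way split and a second use of Lemma 2 | Replaced by the same identity |
| Identification of the averaged client gradients at $\theta_q$ with $\nabla F(\theta_q)$ | Not needed |
| Absorption of the extra gradient term and the terms in $L^3$ | Not needed |

The new proof also avoids a gap. The final constants in [5] are computed from Lemma 1 as stated in its main text, with right side $\gamma^2T^2NG+\delta^2NT\,\mathbb E\|\theta_q\|^2$. Its appendix proves only $\frac23\gamma^2T^3NG+2\delta^2NT\,\mathbb E\|\theta_q\|^2$. The first form fails for $T\ge5$: with full masks and a locally constant gradient of squared norm $G$, the left side is $\gamma^2NG\sum_{t<T}t^2$.

**Discussion on the optimality gap.** The term of (4) that persists as $Q\to\infty$ is $(N/\Gamma)L^2\delta^2M$. For each integer ratio $N/\Gamma\ge2$, the coefficient $N/\Gamma$ cannot be lowered (Appendix B.2). The short proof therefore loses nothing in this term.

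**Discussion on the step size.** Inequality (4) covers every step size allowed in [5]. It implies (5) for each of them that satisfies $\gamma\ge1/(2T\sqrt Q)$, and some lower bound on $\gamma$ is necessary (Appendix B.1). The choice made in the proof in [5] requires $Q\ge36L^2$. This restriction can be removed in either of two ways.

**Proposition 1.** *Let Assumptions 1–4 hold, and let $\Gamma\ge1$. Then (5) holds for every $Q\ge1$ in each of the following cases:*

*(a) $\gamma=1/(T\sqrt Q)$, with no condition involving $L$;*

*(b) $\gamma=\min\{1/(6LT),\,1/(T\sqrt Q)\}$.*

**Limitations.** We keep the bounded gradient assumption of [5], and our bound, like theirs, contains the average squared model norm $M$. Assumption 5 is restrictive, because the clients holding a coordinate must jointly give an unbiased gradient for it. The paper is purely theoretical and reports no experiments.

## 6 Conclusion

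The convergence theorem of Zhou et al. follows from one completed square and two one-line estimates. Coverage enters only as an upper bound on the averaging weights. The argument allows a wider range of step sizes, improves every constant, and gives the best possible coefficient for the optimality gap.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Fix a round $q$ and omit $q$ from local quantities. Sums over $n,t$ run over $1\le n\le N$ and $0\le t<T$. Put $\eta=\gamma T$, $u=\nabla F(\theta_q)$ and $w_n=m_n/(T\sum_km_k)$, with entrywise division. In every coordinate,

$$\sum_{n,t}w_n=1,\qquad 0\le w_n\le\frac1{T\Gamma}. \tag{7}$$

Each client holding coordinate $i$ starts it at $\theta_q^{(i)}$, so (2) and (3) give

$$\theta_{q+1}=\theta_q-\eta(h+e),\qquad h=\sum_{n,t}w_n\odot\nabla F(\theta_{n,t}),\qquad e=\sum_{n,t}w_n\odot\varepsilon_{n,t}. \tag{8}$$

Apply (1), using $\|h+e\|^2\le2\|h\|^2+2\|e\|^2$ and $2L\eta\le1$:

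$$\begin{aligned}\frac2\eta\big[F(\theta_{q+1})-F(\theta_q)\big]&\le-2\langle u,h+e\rangle+\|h\|^2+2L\eta\|e\|^2\\&=-\|u\|^2+\|h-u\|^2-2\langle u,e\rangle+2L\eta\|e\|^2.\end{aligned} \tag{9}$$

Given $\mathcal F_{q,t}$, the summands of $e$ at step $t$ are independent with mean zero, while $u$ and the earlier summands are fixed. The summands are therefore orthogonal in expectation to $u$ and to one another. By (7),

$$\mathbb E\langle u,e\rangle=0,\qquad \mathbb E\|e\|^2=\sum_{n,t}\mathbb E\|w_n\odot\varepsilon_{n,t}\|^2\le\frac{N\sigma^2}{T\Gamma^2}. \tag{10}$$

The vector $\theta_{n,t}-\theta_q$ equals $-\theta_q$ off the mask $m_n$ and $-\gamma\sum_{s<t}g_{n,s}$ on it. The first part has squared norm at most $\delta^2\|\theta_q\|^2$ by Assumption 2. The second has expected squared norm at most $\gamma^2t^2G\le\eta^2G$ by Cauchy–Schwarz and Assumption 3. Jensen's inequality in each coordinate with the weights (7), followed by smoothness, now gives

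$$\mathbb E\|h-u\|^2\le\frac1{T\Gamma}\sum_{n,t}\mathbb E\|\nabla F(\theta_{n,t})-\nabla F(\theta_q)\|^2\le\frac{L^2N}{\Gamma}\left(\eta^2G+\delta^2\,\mathbb E\|\theta_q\|^2\right). \tag{11}$$

Take expectations in (9), insert (10) and (11), and average over $q$. The left side telescopes and is at least $-2\mathbb EF(\theta_0)/(\eta Q)$, because $F\ge0$. This proves (4). Setting $\gamma=1/(T\sqrt Q)$ gives (5) with the smaller constants. ∎

### A.2 Proof of Theorem 2

Assumption 4 was used only in (10). We have $e=\frac1T\sum_t\bar\varepsilon_{q,t}$, and under Assumption 5 these terms are martingale differences. Hence $\mathbb E\langle u,e\rangle=0$ and $\mathbb E\|e\|^2\le K\sigma^2/T$. Use this in place of (10). ∎

### A.3 Proof of Proposition 1

By Assumptions 3 and 4 and the conditional Jensen inequality, $\mathbb E\|\nabla F(\theta_{q,n,t})\|^2\le G$.

(a) In deriving (9), replace $2L\eta\le1$ by $2L\eta\le1+L^2\eta^2$, which always holds. This adds $L^2\eta^2\|h\|^2$ to the right side. Jensen's inequality with the weights (7) gives $\mathbb E\|h\|^2\le NG/\Gamma$. Thus (4) holds for every $\gamma>0$ with $2G$ in place of $G$. At $\gamma=1/(T\sqrt Q)$ this implies (5).

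(b) If $Q\ge9L^2$, then $1/(2T\sqrt Q)\le\gamma\le1/(T\sqrt Q)$, and (4) implies (5) term by term. Otherwise $\gamma=1/(6LT)$, and we put $\lambda=\sqrt Q/(3L)\in(0,1)$ and $\mu=1-\lambda$.

Assumptions 1 and 2 give $\|\nabla F(\theta_q)\|\le a+b$, where $a=\|\nabla F(\theta_{q,1,0})\|$ and $b=L\delta\|\theta_q\|$. Since $2\mu ab\le\mu^2a^2/2+2b^2$,

$$\mu R\le(\mu+\mu^2/2)\,G+(\mu+2)L^2\delta^2M .$$

Add $\lambda$ times (4), and use $N/\Gamma\ge1$ and $\gamma\le1/(T\sqrt Q)$. This yields

$$R\le\frac{G_0}{\sqrt Q}+\frac{V_0}{T\sqrt Q}+c\,\frac{NG}{\Gamma}+\frac{I_0}{\Gamma}M,\qquad c=\frac\lambda{36}+\mu+\frac{\mu^2}2 .$$

From $\lambda^2\mu\le4/27$ and $\lambda\mu\le1/4$ we get $\lambda^2c\le\frac1{36}+\frac4{27}+\frac1{32}<\frac29$. Hence $c\le2L^2/Q$, which proves (5). ∎

## B Examples

All three examples use exact gradients and satisfy the relevant noise assumption with $\sigma=0$. The conclusions persist for sufficiently small $\sigma>0$.

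### B.1 The step size needs a lower bound

Take $d=N=T=1$, full masks, $F(\theta)=\theta^2/2$, $\theta_0=1$ and $Q=100$. For $\gamma\le1/10$, Assumptions 1–4 hold with $L=G=1$ and $\delta=0$. The right side of (5) is $0.22$, whereas $R\to1$ as $\gamma\to0$.

### B.2 The optimality gap is sharp

Let $N=k\Gamma$ with an integer $k\ge2$. For $\theta=(a,b)\in\mathbb R^k\times\mathbb R^k$, give every client the cost

$$F(a,b)=L\sum_{j=1}^k(1+\sin a_j\sin b_j)\ge0 .$$

The Hessian has eigenvalues $L\cos(a_j+b_j)$ and $-L\cos(a_j-b_j)$, so $F$ is $L$-smooth. Assumption 3 holds with $G=2kL^2$.

Split the clients into $k$ groups of size $\Gamma$. Group $j$ holds $b_j$ and all $a_l$ with $l\ne j$, so the coverage index is $\Gamma$. Start at $a=(r,\dots,r)$ and $b=0$, with $r>0$. The reduced model of group $j$ has $a_j=0$ and $b=0$. The partial derivatives in all coordinates held by that group vanish there, so the algorithm never moves.

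Assumption 2 therefore holds with $\delta^2=1/k$, and

$$R=kL^2\sin^2r,\qquad L^2\delta^2M=L^2r^2 .$$

Take $\gamma=1/(T\sqrt Q)$ and let $Q\to\infty$, so that the other terms of (4) vanish. Then let $r\to0$. The coefficient of $L^2\delta^2M$ must be at least $k=N/\Gamma$.

### B.3 The printed non-IID bound fails

Theorem 2 of [5] states that $R\le G_1/\sqrt{TQ}+V_0/\sqrt Q+I_0M/\Gamma$, with $G_1=4\mathbb EF(\theta_0)+6LK\sigma^2$.

Take $d=1$, $N=T=2$, $Q=72$, $\gamma=1/12$, full masks and $\theta_0=0$. Give the two clients equal weights and the costs $1+\sin\theta\pm12\pi\theta$. Then $F=1+\sin\theta\ge0$, $L=1$, $\delta=0$ and $G=(1+12\pi)^2$. The step size satisfies $\gamma=1/\sqrt{TQ}=1/(6LT)$.

After one local step the clients are at $\theta_q-\gamma\cos\theta_q\mp\pi$. At both steps, $F'$ thus has the same value at the two local iterates, and the errors $\pm12\pi$ cancel. So Assumption 5 holds with $\sigma=0$, as does its version in [5] for either value of the free client index. The global update satisfies

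$$|\theta_{q+1}-\theta_q|=\gamma\,\big|\cos(\theta_q-\gamma\cos\theta_q)-\cos\theta_q\big|\le\gamma^2=\frac1{144}.$$

Hence $|\theta_q|\le1/2$ for all $q\le72$, and $R\ge\cos^2(1/2)>3/4$. The printed bound equals $4/\sqrt{144}=1/3$.
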